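# A SQUARE ROOT LAW FOR THE VALUE OF AUTOPSY DATA IN ESTIMATING THE RELIABILITY OF A COHERENT SYSTEM

Claude

*Autonomous unpublished manuscript*

A coherent system of $m$ independent components is run to failure, and only the failure time and the set of dead components are recorded. We ask how much these autopsy data improve on the empirical distribution of the failure times when the component distributions are unknown and unrestricted. Let $V$ be the asymptotic variance bound for the probability of system failure by a given time, and let $W$ be the bound when every component lifelength is observed. We show that $V$ is of order $\sqrt W$ in large systems, provided that the components have comparable importances, their distributions are regular near that time and the failure probability is not near 0 or 1. The efficiency of autopsy data is then of the order of the square root of the efficiency of complete data. If the cause of failure is also recorded, the upper half of the law holds, for the maxima over time, in every coherent system. Otherwise a single redundant component can destroy it. For identically distributed components, the maximal variance can be reduced by a factor of order $\sqrt m/\log m$, and no design does better.

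**1. Introduction and summary.** Suppose a coherent system has a known structure function and $m$ independent components, whose lifelengths $X_1,\dots,X_m$ have unknown distributions $F_1,\dots,F_m$. In the autopsy model, $n$ copies of the system are run until they fail. For each copy we learn the failure time $T$ and the set $D$ of components dead at that time. We wish to estimate $H(t)=P(T\le t)$.

Doss, Huffer and Lawson (1997) introduce their Bayes procedure for this model with two remarks. The empirical distribution of the failure times discards what the autopsies say about the components. On the other hand, the autopsies do not say much, since the components' times of death are missing. We ask for the size of these two effects. How many bare failure times is one autopsy worth, and how does the answer depend on the design of the system?

Three asymptotic variances are involved. That of the empirical distribution function is $H(t)(1-H(t))$. If all the $X_j$ were observed, the best variance for a regular estimator would be

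$$W(t)=\sum_{j=1}^m I_j(t)^2F_j(t)(1-F_j(t)),$$

where $I_j=\partial H/\partial F_j$ is the Birnbaum importance of component $j$. Between these lies the bound $V(t)$ for autopsy data. The efficiencies relative to the empirical distribution function are

$$e_{\rm aut}=H(1-H)/V,\qquad e_{\rm full}=H(1-H)/W.$$

A star denotes the supremum over $t$, and $\asymp$ denotes equality up to bounded factors. We assume throughout that the $F_j$ have positive continuous densities on a common interval. Our results are as follows.

R1. For large systems whose components have comparable importances and regular distributions near $t$, with $H(t)$ bounded away from 0 and 1, we have $e_{\rm aut}\asymp\sqrt{e_{\rm full}}$. The system need have no symmetry, and the $F_j$ may all differ. If moreover each $F_j(t)=1/2$, then $e_{\rm aut}\to\infty$ exactly when the structure functions are noise sensitive (Theorem 1 and Corollary 1).

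R2. If the component that caused the failure is also recorded, the variance bound is at most $\sqrt{2W^*}$ for every coherent system (Theorem 2). When the cause is not recorded, there are systems with $W^*\to0$ and $e_{\rm aut}\le2$ (Proposition 1).

R3. Suppose the true $F_j$ are equal, although the statistician does not assume this. For symmetric systems $\sqrt{W^*}/10\le V^*\le\sqrt{W^*}$, and $V\sim\frac12\sqrt W$ under a slow variation condition (Theorem 3). For all systems $V^*\ge c(\log m)/\sqrt m$, and a series of parallel modules attains this order (Corollary 2).

R4. The bound $V(t)$ is attained by an estimator over a class of smooth positive densities on a compact interval, provided no component belongs to every cut set (Proposition 2).

All these variances refer to $n\to\infty$ for a fixed system. We make no claim about how large $n$ must be relative to $m$.

The square root has a simple heuristic explanation. Let $u$ be a perturbation of $H$. The failure times detect the derivative of $u$. The dead sets resemble an inspection of every component at time $T$, and detect $u$ itself with precision $1/W$. On the scale $x=H(s)$ the information should thus be about $\int(u_x^2+u^2/W)\,dx$. For small $W$, the largest ratio of $u(x)^2$ to this integral is about $\frac12\sqrt W$. The difficulty is that the inspected components determine the inspection time. Hence $D$ is a biased sample, and a change in the bias might hide a change in the $F_j$. We control this by an exact identity (Lemma 1). Section 2 contains the proofs, and Section 3 applies the results to several designs.

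We close this section with earlier work. Identifiability in the autopsy model was studied by Meilijson (1981), Nowik (1990) and Antoine, Doss and Hollander (1993). Meilijson (1994) treated parametric estimation. Watelet (1990), which we know only from the account in Doss, Huffer and Lawson (1997), proposed nonparametric estimators. The closest precedent for our question is Doss, Freitag and Proschan (1989), who estimate $H$ through the components when the times of death of the dead components are known.

For components known to be identically distributed, see Bhattacharya and Samaniego (2010) and Jin, Hall, Jiang and Samaniego (2017). In that case $(T,|D|)$ is an order statistic together with its rank, as in ranked set sampling, where the gain from knowing ranks is familiar [Stokes and Sager (1988), Kvam and Samaniego (1994), Dümbgen and Zamanzade (2020)]. Our Theorem 3 reduces to a calculation in that model, but Theorems 1 and 2 do not. The facts we use about Boolean functions are due to Talagrand (1994, 1996) and Benjamini, Kalai and Schramm (1999). We know of no earlier determination of the order of $V$ for large systems with unrestricted component distributions.

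**2. Development and proof of the law.**

2.1. *The information bounds.* Let $f_j$ be the density of $F_j$, positive and continuous on $(0,\tau)$, where $\tau\le\infty$. Integrals are over $(0,\tau)$ with respect to Lebesgue measure unless otherwise indicated. Put $\rho_j=f_j/F_j$ and $\sigma_j^2=F_j(1-F_j)$. The set $D(s)=\{j:X_j\le s\}$ has distribution

$$\mu_s(A)=\prod_{j\in A}F_j(s)\prod_{j\notin A}(1-F_j(s)).$$

Let $\mathscr K$ be the family of all cut sets, minimal or not. Thus $T=\inf\{s:D(s)\in\mathscr K\}$ and $D=D(T)$. For $A\in\mathscr K$ let $\Gamma(A)=\{j\in A:A\setminus\{j\}\notin\mathscr K\}$. The cause of failure $J$, defined by $X_J=T$, belongs to $\Gamma(D)$. It is ambiguous when $|\Gamma(D)|\ge2$, which is category C4 of Doss, Huffer and Lawson (1997). The triple $(T,D,J)$ has density $\mu_s(A)\rho_j(s)$ for $j\in\Gamma(A)$, so the law $P_F$ of $(T,D)$ has density

$$p(s,A)=\mu_s(A)\sum_{j\in\Gamma(A)}\rho_j(s).\tag{2.1}$$

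Let $H_j^0(s)=P(D(s)\cup\{j\}\in\mathscr K)$ and $H_j^1(s)=P(D(s)\setminus\{j\}\in\mathscr K)$. These are the failure probabilities when component $j$ is dead from the start and when it never dies. Write $h,h_j^0,h_j^1$ for the derivatives of $H,H_j^0,H_j^1$. They are nonnegative, and $h>0$. We have $H=F_jH_j^0+(1-F_j)H_j^1$ and $I_j=H_j^0-H_j^1$, whence

$$h=\sum_jf_jI_j,\qquad \pi_j:=F_jI_j=H-H_j^1=\mu_s\{A\in\mathscr K:j\in\Gamma(A)\}.\tag{2.2}$$

On $\{X_j>s\}$ the system behaves up to time $s$ as though $j$ never died. Therefore

$$P(T\in ds,\ j\notin D)=(1-F_j(s))h_j^1(s)\,ds.\tag{2.3}$$

A *direction* is a vector $(a_1,\dots,a_m)$ of bounded functions with $\int a_jf_j=0$. It defines the submodel with densities $(1+\varepsilon a_j)f_j$. Put

$$g_j(s)=\int_0^sa_jf_j,\qquad r_j=g_j/F_j,\qquad b_j=a_j-r_j,\qquad R=\sum_jg_j^2/\sigma_j^2 .$$

Then $r_j'=\rho_jb_j$ and $|g_j|\le\|a_j\|_\infty\min(F_j,1-F_j)$. The score is $S=E[\sum_ja_j(X_j)\mid T,D]$. Differentiating (2.1) gives

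$$S=B+\sum_{j\in D}r_j-\sum_{j\notin D}\frac{r_jF_j}{1-F_j},\qquad B=\frac{\sum_{j\in\Gamma(D)}r_j'}{\sum_{j\in\Gamma(D)}\rho_j},\tag{2.4}$$

with all functions evaluated at $T$. Note that $B$ is a weighted average of the $b_j(T)$.

The derivative of $H(s)$ in $\varepsilon$ is $u(s)=\sum_jI_j(s)g_j(s)=E[S\,1\{T\le s\}]$. The information bound is

$$V(t)=\sup\frac{u(t)^2}{ES^2},$$

where the supremum is over directions and $0/0=0$. Equivalently, $V(t)=E\psi_F^2$, where $\psi_F$ is the projection of $1\{T\le t\}$ on the closure $\mathscr T_F$ of the scores in $L^2(P_F)$. By the convolution theorem, no regular estimator has smaller asymptotic variance [van der Vaart (1998), Chapter 25].

When $J$ is also recorded, we write $S_J$ for the score and $V_J$ for the bound. Since scores for coarser data are conditional expectations of scores for finer data,

$$W\le V_J\le V\le H(1-H).$$

Finally, $u'(s)=h(s)E[S\mid T=s]$, so the Jensen and Cauchy–Schwarz inequalities give

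$$\int u'^2/h\le ES^2\le ES_J^2,\qquad u^2\le WR.\tag{2.5}$$

2.2. *An identity for the information in an autopsy.* Let $\Phi(x)=x-1-\log x$. Let ${\rm KL}$ denote Kullback–Leibler divergence, and let ${\rm kl}(x,y)$ be its value for Bernoulli distributions with means $x$ and $y$.

LEMMA 1. *Let $\tilde F_1,\dots,\tilde F_m$ have densities with $\tilde f_j/f_j$ bounded away from $0$ and $\infty$, and put $Q=\sum_{\Gamma(D)}\tilde\rho_j(T)/\sum_{\Gamma(D)}\rho_j(T)$. Then*

$${\rm KL}(P_F,P_{\tilde F})=E\Phi(Q)+\sum_j\int{\rm kl}(F_j,\tilde F_j)\,h_j^1.\tag{2.6}$$

*Moreover, in every direction,*

$$ES^2=EB^2+\sum_j\int\frac{g_j^2}{\sigma_j^2}h_j^1,\tag{2.7}$$

$$ES_J^2=\sum_j\int b_j^2I_jf_j+\sum_j\int\frac{g_j^2}{\sigma_j^2}h_j^1.\tag{2.8}$$

Thus an autopsy carries at least as much information as separate inspections of the components, with component $j$ inspected at an *independent* time drawn from $H_j^1$.

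PROOF. Let $\ell_j=\log(F_j/\tilde F_j)$ and $\bar\ell_j=\log\{(1-F_j)/(1-\tilde F_j)\}$. Both are bounded. By (2.1),

$$\log(p/\tilde p)=-\log Q+\sum_j\big[\ell_j(T)1\{j\in D\}+\bar\ell_j(T)1\{j\notin D\}\big].$$

By (2.3) and (2.2), the $j$th summand has expectation

$$\int\ell_j\{h-(1-F_j)h_j^1\}+\int\bar\ell_j(1-F_j)h_j^1=\int{\rm kl}(F_j,\tilde F_j)h_j^1+\int\ell_j\pi_j'.$$

Since $\pi_j(0+)=0$ and $\ell_j(\tau-)=0$, the last integral equals $\int\pi_j(\tilde\rho_j-\rho_j)$. Summing over $j$ and using (2.2) gives

$$\sum_j\int\ell_j\pi_j'=\sum_{A\in\mathscr K}\int\mu_s(A)\sum_{j\in\Gamma(A)}(\tilde\rho_j-\rho_j)\,ds=E(Q-1).$$

This proves (2.6).

Now take $\tilde f_j=(1+\varepsilon a_j)f_j$. Uniformly in all arguments,

$$\tilde p/p=1+\varepsilon S+O(\varepsilon^2),\qquad Q=1+\varepsilon B+O(\varepsilon^2),\qquad {\rm kl}(F_j,\tilde F_j)=\frac{\varepsilon^2g_j^2}{2\sigma_j^2}+O(\varepsilon^3).$$

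The left side of (2.6) is $E\Phi(\tilde p/p)$, so the terms of order $\varepsilon^2$ give (2.7). The same argument applies to $(T,D,J)$ with $Q=\tilde\rho_J(T)/\rho_J(T)$. Then $B$ becomes $b_J(T)$, and we obtain (2.8). □

2.3. *The law for systems with comparable components.* Fix $t$. Put $\delta=m^{-1/2}$ and suppose $U=[t-\delta,t+\delta]\subset(0,\tau)$. We use the following condition, in which $K\ge2$ is a constant.

(A) On $U$, for every $j$, we have $1/K\le f_j\le K$ and $1/K\le F_j\le1-1/K$, and $f_j$ is Lipschitz with constant $K$.

Define the mean importance and the imbalance by

$$\iota=\frac1m\sum_jI_j(t),\qquad\lambda=\frac1\iota\max_j\max_{s\in U}I_j(s)\ge1 .$$

THEOREM 1. *There are positive constants $c_0,c,C$, depending only on $K$, with the following property. For every coherent system satisfying* (A) *and*

$$\lambda^2\log(e/\iota)\le c_0m,\tag{2.9}$$

*we have*

$$c\lambda^{-3/2}\sqrt{W(t)}\le V(t)\le C\lambda^2\sqrt{W(t)}.$$

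*The lower bound does not require* (2.9).

Condition (2.9) is mild. The Efron–Stein inequality gives $H(1-H)\le\sum_j\sigma_j^2I_j\le m\iota/4$ at $t$. So (2.9) holds for large $m$ whenever $\lambda$ is bounded and $H(t)$ is bounded away from 0 and 1.

PROOF OF THEOREM 1. The constants $c$ and $C$ may change from line to line. By (A), $1/(2K)\le\sigma_j^2\le1/4$ on $U$. Hence

$$\frac{m\iota^2}{2K}\le W(t)\le\frac{\lambda m\iota^2}4,\qquad\max_UW\le\frac{\lambda^2m\iota^2}4.\tag{2.10}$$

With $\omega=\iota\sqrt m$, it is therefore enough to prove $c\omega/\lambda\le V(t)\le C\lambda^2\omega$. We use two facts, which are proved below.

FACT 1. $c\omega\le P(T\in U)\le2K\lambda\omega$.

FACT 2. If (2.9) holds with $c_0$ small enough, then $\int_U\min_jh_j^1\ge c\omega$.

For the lower bound take $g_j(s)=(\delta-|s-t|)_+$ for every $j$. Then $u(t)=\omega$. Also $|a_j|\le K$ and $|r_j|\le K$, so $EB^2\le4K^2P(T\in U)$. By (2.2), $\int_Uh_j^1\le P(T\in U)+\lambda\iota$. Since $m\delta^2=1$, (2.7) and Fact 1 give

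$$ES^2\le4K^2P(T\in U)+2K\{P(T\in U)+\lambda\iota\}\le C\lambda\omega .$$

Thus $V(t)\ge c\omega/\lambda$.

For the upper bound take any direction. By (2.7), $\int_UR\min_jh_j^1\le ES^2$. Fact 2 then provides an $s\in U$ with $R(s)\le C\omega^{-1}ES^2$. By (2.5), (2.10) and Fact 1,

$$u(s)^2\le C\lambda^2\omega\,ES^2,\qquad (u(t)-u(s))^2\le P(T\in U)\int u'^2/h\le2K\lambda\omega\,ES^2 .$$

Hence $u(t)^2\le C\lambda^2\omega\,ES^2$, as required.

*Details of the proof of Theorem* 1. The upper bound in Fact 1 holds because $h\le Km\lambda\iota$ on $U$. For the lower bound, (A) shows that $\log F_j$ and $\log(1-F_j)$ have derivatives with Lipschitz constant $C$ on $U$. So for $0\le x\le\delta$ and every set $A$,

$$\mu_{t+x}(A)\,\mu_{t-x}(A)\ge e^{-Cmx^2}\mu_t(A)^2 .$$

It follows that $\mu_{t+x}(A)+\mu_{t-x}(A)\ge c\mu_t(A)$. Now $I_j(s)$ is the $\mu_s$-probability of a fixed family of sets, so $I_j(t+x)+I_j(t-x)\ge cI_j(t)$. Therefore $h(t+x)+h(t-x)\ge cm\iota$, and integration over $x$ proves Fact 1.

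For Fact 2 we use the standard argument for the level one inequality [Talagrand (1996)]. Fix $s\in U$ and let $\mathscr E_j$ be the event in (2.2). Under $\mu_s$ we have $\pi_j'=\pi_jE[Z\mid\mathscr E_j]$, where

$$Z(A)=\frac{\partial}{\partial s}\log\mu_s(A)=\sum_i\frac{f_i}{\sigma_i^2}\,(1\{i\in A\}-F_i).$$

The summands are independent and centered, with ranges of length at most $2K^2$. Hoeffding's lemma and Jensen's inequality give

$$\theta E[Z\mid\mathscr E_j]\le\log(1/\pi_j)+\theta^2mK^4/2\qquad(\theta>0).$$

Optimizing in $\theta$ yields $\pi_j'\le K^2\pi_j\{2m\log(1/\pi_j)\}^{1/2}$. The function $x\{\log(e/x)\}^{1/2}$ increases on $(0,1]$, and $\pi_j\le\lambda\iota\le1$. Thus on $U$, for all $j$,

$$h-h_j^1=\pi_j'\le K^2\lambda\iota\{2m\log(e/\iota)\}^{1/2}.$$

By Fact 1, $\int_U\min_jh_j^1\ge c\omega-C\lambda\iota\{\log(e/\iota)\}^{1/2}\ge(c-C\sqrt{c_0})\,\omega$. This proves Fact 2 and the theorem. □

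Suppose each component is dead with probability $1/2$, and then has its state reversed independently with probability $\varepsilon$. A sequence of systems is *noise sensitive* if, for each $\varepsilon\in(0,1/2)$, the covariance of the system's states before and after the reversals tends to 0. For monotone structure functions this holds if and only if $\sum_jI_j^2\to0$ [Benjamini, Kalai and Schramm (1999), Theorems 1.3 and 1.4]. Theorem 1 therefore has the following immediate consequence.

COROLLARY 1. *Consider a sequence of systems with $m\to\infty$. Suppose* (A) *holds with a fixed $K$, the imbalance $\lambda$ is bounded and $H(t)$ is bounded away from $0$ and $1$. Then*

$$e_{\rm aut}(t)\asymp\sqrt{e_{\rm full}(t)} .$$

*If in addition $F_j(t)=1/2$ for all $j$, then $e_{\rm aut}(t)\to\infty$ if and only if the sequence is noise sensitive.*

2.4. *Arbitrary systems.* We now drop (A) and all conditions on the importances.

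2.4.1. *Upper bounds.* By (2.3), $h_j^1(s)/h(s)=P(j\notin D\mid T=s)/P(X_j>s)$. For $0<\kappa\le1$ let

$$\beta(\kappa)=P\{h_j^1(T)<\kappa h(T)\text{ for some }j\}.$$

This is the probability of a failure time at which some component's chance of being found alive is less than $\kappa$ times its unconditional chance of being alive.

THEOREM 2. *For every coherent system and every $\kappa\in(0,1]$,*

$$V^*\le\sqrt{W^*/\kappa}+\beta(\kappa)\qquad\text{and}\qquad V_J^*\le\sqrt{2W^*}.$$

PROOF. Since $u$ vanishes at both endpoints, $u(t)^2=\int_0^tuu'-\int_t^\tau uu'$. With $M=\sup u^2$, the Cauchy–Schwarz inequality and (2.5) give

$$M^2\le ES^2\int u^2h .\tag{2.11}$$

Normalize so that $ES^2=1$, and let $G=\{s:\min_jh_j^1\ge\kappa h\}$. By (2.5) and (2.7), $\int_Gu^2h\le W^*\int_GRh\le W^*/\kappa$. Hence $M^2\le W^*/\kappa+\beta(\kappa)M$, which implies the first assertion.

For the second, put $\bar b_j=a_j+g_j/(1-F_j)$. Direct calculation gives

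$$\bar b_j-b_j=g_j/\sigma_j^2,\qquad(g_j^2/\sigma_j^2)'=(\bar b_j^2-b_j^2)f_j .\tag{2.12}$$

The function $g_j^2/\sigma_j^2$ vanishes at both endpoints, and $I_j'=h_j^0-h_j^1$. Integration by parts therefore turns (2.8) into

$$ES_J^2=\sum_j\int\bar b_j^2I_jf_j+\sum_j\int\frac{g_j^2}{\sigma_j^2}h_j^0 .\tag{2.13}$$

Now $h=F_jh_j^0+(1-F_j)h_j^1+I_jf_j\le h_j^0+h_j^1+I_jf_j$. Also $g_j^2/\sigma_j^2=\sigma_j^2(\bar b_j-b_j)^2\le b_j^2+\bar b_j^2$. Adding (2.8) and (2.13), we conclude that $\int Rh\le2ES_J^2$. Then (2.11) and (2.5) give $M^2\le2W^*(ES_J^2)^2$. □

2.4.2. *A system for which the law fails.* The second bound of Theorem 2 does not extend to $V$, so the ambiguity in the cause of failure is a real obstruction. Take $N$ channels, each consisting of two components in series. Connect the channels and one further component, labeled 0, in parallel. Let all $2N+1$ lifelengths be uniform on $(0,1)$.

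PROPOSITION 1. *For this system $W^*\le CN^{-1/2}$ with an absolute constant $C$, but $e_{\rm aut}(t)\le2$ for all $t$. At $t=1-N^{-1/2}$ we have $e_{\rm aut}(t)\to1$ as $N\to\infty$.*

PROOF. With $y=1-s$ we have $H=s(1-y^2)^N$, $I_0=(1-y^2)^N$ and $I_j=sy(1-y^2)^{N-1}$ for $j\ne0$. So

$$W\le y(1+2Ny^2)e^{-2(N-1)y^2}\le CN^{-1/2}.$$

Perturb only component 0, taking $r_0(s)=1/H(s\vee t)-1$. This is a direction, because $g_0=sr_0$ is Lipschitz and vanishes at 0 and 1. We have $u(t)=1-H(t)$. Since $H_0^1=0$, (2.7) gives $ES^2=EB^2$, where $B=Tr_0'(T)/|\Gamma(D)|$.

Given $D(s)\in\mathscr K$, we have $|\Gamma(D(s))|=1+Y$, where $Y$ counts the channels with exactly one dead component. This count is binomial with parameters $N$ and $q=2(1-s)/(2-s)$. By (2.1), $h=H(1+Nq)/s$ and

$$ES^2=\int_t^1s\,r_0'^2\,H\,E\frac1{1+Y}\,ds=\int_t^1\frac{\gamma h}{H^2},\qquad\gamma=(1+Nq)\,E\frac1{1+Y}.$$

Since $E(1+Y)^{-1}=\{1-(1-q)^{N+1}\}/\{(N+1)q\}\le\min\{1,1/(Nq)\}$, we have

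$$\gamma\le1+\min\{Nq,1/(Nq)\}\le2 .$$

As $\int_t^1h/H^2=(1-H(t))/H(t)$, this gives $V\ge H(1-H)/2$.

Finally, $q\ge1-s$ and $P\{N(1-T)\le x\}\le(x+x^2)/N$. Hence $Nq(T)\to\infty$ in probability, and $\int(\gamma-1)_+h\to0$. Since $H(1-N^{-1/2})\to1/e$, the last assertion follows. □

2.5. *Identically distributed components.* Suppose the true $F_j$ are equal. The model itself remains unrestricted. After a change of time scale we may take the $F_j$ uniform on $(0,1)$, and we write $\sigma^2(s)=s(1-s)$. A system is *symmetric* if the permutations preserving $\mathscr K$ act transitively on the components. In that case $I_j=h/m$ and $\sqrt W=h\sigma/\sqrt m$.

THEOREM 3. *Let all the $F_j$ be uniform on $(0,1)$.*

(i) *For every coherent system, $V^*\ge w/10$, where $w=\max_sh(s)\sigma(s)/\sqrt m$.*

(ii) *For every symmetric system, $\sqrt{W^*}/10\le V^*\le\sqrt{W^*}$.*

(iii) *Consider symmetric systems and times $t=t_m$ with $m\sigma^2(t)\to\infty$. Suppose that $h(t+x\sigma(t)/\sqrt m)/h(t)\to1$ uniformly for $x$ in bounded sets. Then $V(t)\sim\frac12\sqrt{W(t)}$.*

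PROOF. Consider a common direction $a_1=\dots=a_m$. Drop the subscripts and put $z=g/\sigma^2$. Every Lipschitz $z$ with compact support in $(0,1)$ arises in this way. Here $B=b(T)$, and $\sum_jh_j^1=mh-(sh)'$ by (2.2). Integrating by parts in (2.7) and using (2.12), we get

$$ES^2=\int\{(1-s)b^2+s\bar b^2+m\sigma^2z^2\}h .$$

Since $\bar b-b=z$ and $(1-s)b+s\bar b=\sigma^2z'$, this gives

$$ES^2=\int\{\sigma^4z'^2+(m+1)\sigma^2z^2\}h,\qquad u=h\sigma^2z .\tag{2.14}$$

(i) By (2.1), $h\sigma$ is a nonnegative combination of the functions $s^{k-1/2}(1-s)^{m-k+1/2}$, $1\le k\le m$. Its maximum is therefore attained at some $t\in[1/(2m),1-1/(2m)]$. Put $v=\sqrt m\,\sigma(t)$, so that $v\ge1/2$.

Change to the variable $y=\log\{s/(1-s)\}$. Then $\sigma^2z'=dz/dy$, $h\,ds\le w\sqrt m\,\sigma\,dy$ and $|d\log\sigma/dy|\le1/2$. Let $z$ be the tent function of $y$ with height 1 and half-width $1/(2v)\le1$, centered at the image of $t$. On its support $\sqrt m\,\sigma\le e^{1/2}v$. Using $m+1\le2m$ in (2.14), we find

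$$ES^2\le e^{1/2}wv\,(4v+2ev/3)<10wv^2 .$$

Since $u(t)=wv$, we obtain $V(t)\ge w/10$.

(ii) Averaging a direction over the symmetry group leaves $u$ unchanged and, by convexity, does not increase $ES^2$. So only common directions need be considered. For these, (2.14) gives $\int Rh=m\int\sigma^2z^2h\le ES^2$. The upper bound now follows from (2.11) and (2.5). The lower bound is (i).

(iii) Put $s=t+x\sigma(t)/\sqrt m$ and regard $z$ as a function of $x$. Fix $L>0$. On $|x|\le L$, both $h(s)/h(t)$ and $\sigma(s)/\sigma(t)$ tend uniformly to 1. The contribution of this range to $ES^2$ in (2.14) is thus, uniformly in $z$,

$$(1+o(1))\sqrt m\,h(t)\sigma^3(t)\int_{-L}^L(z_x^2+z^2)\,dx .$$

Subject to $z=1$ at $x=0$, the minimum of the last integral is $2\tanh L$. If $z$ must also vanish for $|x|\ge L$, the minimum is $2\coth L$. Since $u(t)^2=h(t)^2\sigma^4(t)$, all limit points of $V(t)/\sqrt{W(t)}$ lie between $\frac12\tanh L$ and $\frac12\coth L$. Now let $L\to\infty$. □

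COROLLARY 2. *There is an absolute constant $c>0$ such that every coherent system of $m\ge2$ identically distributed components has $V^*\ge c(\log m)/\sqrt m$. For $2^d$ modules in series, each consisting of $d$ such components in parallel, $V^*\le2(\log_2m)/\sqrt m$.*

PROOF. Theorem 1.1 of Talagrand (1994) states, in our notation and with an absolute constant $C$, that

$$H(1-H)\le C\log(2/\sigma^2)\sum_j\frac{\sigma^2I_j}{\log\{1/(\sigma^2I_j)\}} .$$

Let $t$ be the median of $H$. If $W(t)\ge m^{-1/4}$, the first assertion follows from $V\ge W$. Otherwise $\sigma^2I_j\le m^{-1/8}$ at $t$ for all $j$, and so $\sigma^2h\log(2/\sigma^2)\ge c\log m$ there. As $\sigma\log(2/\sigma^2)$ is bounded, $h(t)\sigma(t)\ge c\log m$, and Theorem 3(i) applies.

The series of modules is symmetric, with $m=d2^d$ and $h=d2^ds^{d-1}(1-s^d)^{2^d-1}$. For $s\le1/2$ we have $h\le2d(2s)^{d-1}\le2d$. For $s\ge1/2$ we again have $h\le2d$, because $sh/d$ is the probability that exactly one module is dead. Now apply Theorem 3(ii). □

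2.6. *Attaining the bound.* We show that $V$ is the variance of an actual estimator. The construction is the usual one-step correction with sample splitting, and we do not claim that it is practical for large $m$. Let $k=m+3$. Let $\mathscr F_L$ consist of those $F=(F_1,\dots,F_m)$ on $[0,1]$ for which each $f_j\ge1/L$ and the first $k$ derivatives of each $F_j$ are continuous and bounded by $L$.

PROPOSITION 2. *Suppose no component belongs to every cut set. For each $L$ and $t$ there is an estimator $\hat H_n(t)$ such that, for every $F\in\mathscr F_L$,*

$$\hat H_n(t)=H(t)+\frac1n\sum_{i=1}^n\psi_F(T_i,D_i)+o_P(n^{-1/2}).$$

*In particular, it is regular and asymptotically normal with variance $V(t)$.*

PROOF. *A pilot estimator.* Suppose a class of distributions can be covered by $\exp(C\varepsilon^{-1/\alpha})$ Hellinger balls of radius $\varepsilon$, for every small $\varepsilon$. Then some estimator, with values in a finite subset of the class, has Hellinger error $O_P(n^{-\alpha/(2\alpha+1)})$ [Birgé (1983)]. By the usual entropy bound for smooth functions, this applies to $\{P_F:F\in\mathscr F_L\}$ with $\alpha=k-1$. From the first half of the sample we thus obtain $\hat F\in\mathscr F_L$ with error $O_P(\varepsilon_n)$, where $\varepsilon_n=n^{-(k-1)/(2k-1)}$.

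Likelihood ratios within the class are bounded, so ${\rm KL}(P_F,P_{\hat F})=O_P(\varepsilon_n^2)$. Some minimal cut set avoids $j$, so (2.1) and (2.3) give $h_j^1\ge c\{s(1-s)\}^m$. With $\Delta=\hat F_j-F_j$, identity (2.6) and Pinsker's inequality yield

$$\int\Delta^2\{s(1-s)\}^m\,ds=O_P(\varepsilon_n^2).$$

Take any subinterval of $[0,1]$ of length $l$. On its middle third $s(1-s)\ge l/6$. Approximate $\Delta$ on the subinterval by its Taylor polynomial of degree $k-1$, and use the equivalence of norms on such polynomials. This gives

$$\|\Delta'\|_\infty=O_P(l^{-(m+3)/2}\varepsilon_n+l^{k-1}).$$

Choose $l=\varepsilon_n^{2/(3k-2)}$. Since $k\ge4$, the bound is $O_P(n^{-9/35})$. Thus

$$\eta:=\max_j\|f_j/\hat f_j-1\|_\infty=o_P(n^{-1/4}).$$

*The bias.* Let $\chi=1\{T\le t\}-H_{\hat F}(t)-\psi_{\hat F}$. Under $\hat F$ this has norm at most $1/2$ and is orthogonal to the constants and to all scores. With $a_j=f_j/\hat f_j-1$, expanding the product gives

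$$E_F\chi=E_{\hat F}\Big[\chi\prod_j(1+a_j(X_j))\Big]=O(\eta^2)=o_P(n^{-1/2}).\tag{2.15}$$

*Continuity of the projection.* Directions correspond to vectors $(r_j)$ of locally absolutely continuous functions with $r_j(1-)=0$ and with $r_j$ and $r_j'/\rho_j$ bounded. This set of vectors is the same for $F$ and $\hat F$. For a given vector, let $S$ and $\hat S$ be the two scores.

In passing from $F$ to $\hat F$, the term $B$ and each term of the sum over $j\notin D$ in (2.4) are multiplied by $1+O(\eta)$. The sum over $j\in D$ is unchanged. By (2.3) and (2.7), each affected term has $L^2(P_F)$ norm at most $\|S\|$. Hence $\|\hat S-S\|\le C\eta\|S\|$. So, for small $\eta$, every unit vector in either of $\mathscr T_F$ and $\mathscr T_{\hat F}$ is within $O(\eta)$ of the other space. Also $dP_{\hat F}/dP_F=1+O(\eta)$.

It follows that $\psi_{\hat F}$ is within $O(\eta)$ of $\mathscr T_F$, and that the projection of $1\{T\le t\}-\psi_{\hat F}$ on $\mathscr T_F$ has norm $O(\eta)$. Therefore

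$$\|\psi_{\hat F}-\psi_F\|=O(\eta).\tag{2.16}$$

*The estimator.* Average $H_{\hat F}(t)+\psi_{\hat F}(T_i,D_i)$ over the second half of the sample. Conditionally on the first half, (2.15), (2.16) and Chebyshev's inequality show that this differs from the average of $H(t)+\psi_F(T_i,D_i)$ by $o_P(n^{-1/2})$. Interchange the two halves and average the two results. □

**3. Analysis of some redundant designs.** Table 1 gives the leading terms of the two efficiencies for five designs with uniform component lifelengths. The second and third are the recursive majority and tribes functions of Ben-Or and Linial (1990).

TABLE 1
*Efficiencies relative to the empirical distribution function, as the system grows*

| Design | $t$ | $e_{\rm full}$ | $e_{\rm aut}$ |
|---|---|---|---|
| Majority of $m$ components | $1/2$ | $\pi/2$ | $1$ |
| 2-out-of-3, nested to depth $d$ | $1/2$ | $(4/3)^d$ | $(4/3)^{d/2}$ |
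| $2^d$ parallel modules of size $d$, in series | $1/2$ | $(e-1)m/d^2$ | $2(1-e^{-1})\sqrt m/d$ |
| $N$ two-component channels in parallel | $1-N^{-1/2}$ | $(e-1)\sqrt N/2$ | $\sqrt2(1-e^{-1})N^{1/4}$ |
| The same, with one more component in parallel | $1-N^{-1/2}$ | $(e-1)\sqrt N/3$ | $1$ |

In any $k$-out-of-$m$ system with identically distributed components, $D$ is uniform over the sets of a fixed size and independent of $T$. The score in a common direction is therefore a function of $T$, and $ES^2=\int u'^2/h$. Here $u=hg$ can be any Lipschitz function of compact support in $(0,1)$, so $V=H(1-H)$. The empirical distribution function is thus efficient. For majority, $I_j(1/2)\sim\{2/(\pi m)\}^{1/2}$, which completes the first row.

The next three rows follow from Theorem 3(iii), whose slow variation condition we now check. For the nested system, $m=3^d$ and $H$ is the $d$th iterate of $3s^2-2s^3$. By the chain rule,

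$$h(1/2+x)=(3/2)^d\prod_{i=0}^{d-1}(1-4x_i^2),\qquad|x_i|\le(3/2)^i|x| ,$$

where $1/2+x_i$ is the $i$th iterate at $1/2+x$. The product tends to 1 for $x=O(3^{-d/2})$. For the series of modules, the formula in the proof of Corollary 2 gives $h(1/2+x)\sim2d/e$ for $x=O(m^{-1/2})$. For the channels, $h(1-y)=2Ny(1-y^2)^{N-1}\sim2\sqrt N/e$ for $y=N^{-1/2}+O(N^{-3/4})$.

The last row follows from Proposition 1 and its proof. The added component changes $H$ by only $O(N^{-1/2})$, yet asymptotically it removes the whole advantage of the autopsies. By Theorem 2, recording the cause of failure would restore an efficiency of order at least $N^{1/4}$.

Finally, Theorem 1 shows that the gain in the third row does not depend on symmetry. Take $N$ parallel modules in series, with any sizes and any component distributions satisfying (A). Suppose each module's failure probability $Q_i(t)$ lies between $1/(KN)$ and $K/N$. For large $N$, (A) forces each module to have size of order $\log N$. Hence $m\asymp N\log N$, and $Q_i(s)/Q_i(t)\to1$ uniformly on $U$. For a component $j$ in module $i$,

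$$I_j=\frac{Q_i}{F_j}\prod_{i'\ne i}(1-Q_{i'})\asymp\frac1N\quad\text{on }U .$$

So $\lambda$ is bounded, $H(t)$ is bounded away from 0 and 1, and $W(t)\asymp(\log m)^2/m$. In such a system a complete set of component lifelengths is worth about $m/(\log m)^2$ failure times, and an autopsy is worth about $\sqrt m/\log m$, both up to constant factors.
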